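# A Short Convergence Proof for Exact ALM in Structured Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Robust PCA splits a data matrix into a low rank part and a sparse part, each confined to a subspace. Ayazoglu, Sznaier and Camps solve it by an augmented Lagrangian method (ALM), whose analysis rests on a lemma about subgradients of norms. We give a short proof that uses no subgradients, duality or convexity. Assume that the subproblems are solved exactly, that the singular value weights are nonnegative with the first one positive, and that the data and the errors share the structure of the low rank part. Then the iterates converge to the solution set, and the augmented Lagrangian reaches the optimal value at rate $\mathcal O(1/\mu_k)$, where $\mu_k$ is the penalty parameter. Without the structural assumption the published statement is false, but changing one residual extends the result to all feasible structures. For convex objectives, under the structural assumption, we also give a finite inner loop that makes the iterates converge to a single solution.

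## 1. Introduction

Robust PCA recovers a low rank matrix $A$ from data $D$ with sparse errors $E$ by solving

$$\min_{A,E}\ \|A\|_*+\lambda\|E\|_1\quad\text{subject to: } D=A+E. \tag{1}$$

Lin, Chen and Ma [9] showed that the accumulation points of exact ALM solve (1), with objective error $\mathcal O(1/\mu_k)$. Ayazoglu, Sznaier and Camps [1] extended the method to weighted objectives and structured matrices, such as Hankel matrices. Their Theorem 1 is the corresponding convergence result.

The work in these proofs lies in bounding the multipliers. In [9] they are identified as subgradients and bounded in dual norms. In [1] that lemma is applied to two multipliers, and a gradient computation handles the third. The classical alternative [12] requires convexity and a dual solution. Analyses of nonconvex variants, such as [7], again use subdifferentials.

To see that none of this is needed, consider (1) for $n\times n$ matrices. An ALM step with multiplier $Y$ minimizes

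$$\|A\|_*+\lambda\|E\|_1+\tfrac{\mu}{2}\|Z\|_F^2,\qquad Z=D-A-E+Y/\mu,$$

and the next multiplier is $\mu Z$. Replacing $A$ by $A+Z$ removes the last term and raises the first by at most $\sqrt n\|Z\|_F$. At a minimizer this cannot be an improvement, so $\|\mu Z\|_F\le2\sqrt n$.

We show that this shift, used twice, proves the structured theorem. The complete proof consists of Remark 1, Lemma 1 and Appendix A. The second use of the shift, to restore feasibility, already appears in [9] and is an instance of exact penalization [4]. Studying ALM through perturbed constraints is also classical [2]. The simplification is that the same shift bounds all the multipliers at once.

Our statement departs from the wording of [1] in two places, and Section 4 gives a counterexample for each.

* We add a compatibility condition on the structures. It holds in all the experiments of [1], and the theorem is false without it.
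* "Converges to a solution" becomes convergence to the solution set, and hence to the solution when it is unique. The proof in [1] likewise treats only accumulation points, and exact minimization alone does not give a single limit.

Section 3.2, which the main proof does not use, obtains a single limit for convex objectives with a specified inner loop.

## 2. Preliminaries

This section fixes the notation and recalls the problem and the method.

### 2.1. Notation

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm of vectors, matrices, or tuples of them |
| $\sigma_i(M)$ | singular values of $M$, in decreasing order |
| $\lVert M\rVert_1$ | sum of the absolute values of the entries |
| $\circ$ | entrywise product |
| $S_A,\ S_E$ | given matrices of full column rank |
| $\mathcal S_A,\ \mathcal S_E$ | their ranges |

Matrices are identified with their vectorizations. The main proof uses one fact about singular values, Weyl's inequality $|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|$ [6].

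### 2.2. The Structured RPCA problem

**Problem 1 (SRPCA).** *Given $D$ and weights $w_i$, $W_e$, $W_F$, minimize*

$$\sum_i w_i\sigma_i(A)+\|W_e\circ E\|_1+\tfrac12\|W_F\circ E\|^2$$

*over all $A\in\mathcal S_A$ and $E\in\mathcal S_E$ with $D=A+E$.*

We use two assumptions:

* **(A1)** $w_1>0$, and $w_i\ge0$ for all $i$.
* **(A2)** $D\in\mathcal S_A$ and $\mathcal S_E\subseteq\mathcal S_A$.

The proof in [1] takes the first two terms of the objective to be norms. Assumption (A1) is weaker, since it allows increasing $w_i$ and zero entries in $W_e$.

Following [1], let $X=(J,a,T,e)$, write $A=S_Aa$ and $E=S_Ee$, and define

$$f(X)=\sum_i w_i\sigma_i(J)+\|W_e\circ T\|_1+\tfrac12\|W_F\circ E\|^2,$$

$$h(X)=\big(J-A,\ \ S_A^T(D-A-E),\ \ T-E\big).$$

**Remark 1.** Assume (A1) and (A2). Then $D-A-E$ lies in $\mathcal S_A$, where $S_A^T$ is injective. So Problem 1 amounts to minimizing $f$ subject to $h=0$, and $(A,E)=(D,0)$ is feasible. Moreover,

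$$\text{every set on which $f$ and $h$ are bounded is bounded.} \tag{2}$$

Indeed, $f\ge w_1\sigma_1(J)$ bounds $J$. The three components of $h$ then bound $A$, $E$ and $T$ in turn, and full column rank bounds $a$ and $e$. In particular, the solution set $\Omega$ is nonempty. We denote the optimal value by $f^*$.

### 2.3. Augmented Lagrangian Method

Collect the multipliers of [1] into $Y=(Y_1,S_A^TY_2,Y_3)$. The augmented Lagrangian of [1] is then

$$\begin{aligned}
L(X,Y,\mu)&=f(X)+\langle Y,h(X)\rangle+\tfrac\mu2\|h(X)\|^2\\
&=f(X)+\tfrac\mu2\|h(X)+Y/\mu\|^2-\tfrac1{2\mu}\|Y\|^2 .
\end{aligned} \tag{3}$$

By (2) and $f\ge0$, its sublevel sets in $X$ are compact, so it has a minimizer. Algorithm 3.1 of [1] takes the following form.

> **Algorithm 2.3: EXACT ALM**
>
> Start with $Y^0=0$, $\mu_0>0$, $\rho>1$. For $k=0,1,\dots$
> 1. Choose $X^{k+1}\in\operatorname{argmin}_X L(X,Y^k,\mu_k)$.
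> 2. Set $Y^{k+1}=Y^k+\mu_k h(X^{k+1})$.
> 3. Set $\mu_{k+1}=\rho\mu_k$.

As in the proofs of [1] and [9], step 1 returns a global minimizer. Section 3.2 verifies that block minimization delivers one when $f$ is convex. For nonconvex $f$, exactness is a hypothesis.

## 3. A Direct Approach to Convergence

### 3.1. The Exact ALM method

The only term of $f$ that need not be globally Lipschitz is the quadratic one, which depends on $e$ alone. The residual $h$ can be moved anywhere without changing $e$.

**Lemma 1.** *There is a constant $C$ such that, for every $X$ and every $Z=(Z_1,z_2,Z_3)$, some $X'$ satisfies*

$$h(X')=h(X)-Z,\qquad f(X')\le f(X)+C\|Z\|.$$

*Proof.* Put $u=(S_A^TS_A)^{-1}z_2$ and

$$X'=(J+S_Au-Z_1,\ \ a+u,\ \ T-Z_3,\ \ e).$$

Substitution gives the identity. The inequality holds because $X'-X$ is linear in $Z$, $e$ is unchanged, and $f$ is Lipschitz in $(J,T)$. ∎

**Theorem 1.** *Assume (A1) and (A2). Every sequence $X^k$ generated by Algorithm 2.3 is bounded, and $\operatorname{dist}(X^k,\Omega)\to0$. In particular, $X^k$ converges to the solution of Problem 1 when that solution is unique. Further, for all $k\ge1$,*

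$$|L(X^k,Y^k,\mu_k)-f^*|\le\frac{8C^2\rho(\rho+2)}{\mu_k}.$$

*Proof.* See Appendix A. ∎

Assumption (A2) is needed only because [1] multiplies the data residual by $S_A^T$.

**Proposition 1.** *Assume (A1) and $D\in\mathcal S_A+\mathcal S_E$, and replace the middle component of $h$ by $D-A-E$. Then the conclusions of Theorem 1 hold for some constant $C$.*

*Proof.* See Appendix B. ∎

### 3.2. The inner loop and an Inexact ALM method

In [1], step 1 is carried out by repeated *sweeps*, each minimizing $L$ over $J$, $a$, $T$ and $e$ in that order. We take these four minimizations to be exact. The thresholding formula given in [1] for $J$ is exact for nondecreasing weights [5], including equal ones, but need not be for other weights.

The next result concerns convex $f$, for example when $w_1\ge w_2\ge\dots\ge0$. Each block problem is then strongly convex and has a unique solution.

**Theorem 2.** *Assume (A1), (A2), and that $f$ is convex.*

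*(i) For fixed $Y$ and $\mu>0$, repeated sweeps from any starting point converge to a minimizer of $L(\cdot,Y,\mu)$.*

*(ii) Replace step 1 by $\lceil\mu_k^2\rceil$ sweeps started at $X^k$, with $X^0$ arbitrary. Then $X^k$ converges to a single point of $\Omega$, and $L(X^k,Y^k,\mu_k)=f^*+\mathcal O(1/\mu_k)$.*

*Proof.* See Appendix C. ∎

The ingredients of this supplement are known: a descent inequality of the kind in [3], a sum of primal and dual distances as in the inexact analysis of [9], and Opial's argument [10]. Prescribed numbers of inner iterations are also studied in [8].

## 4. Examples

Two small convex instances account for the form of Theorem 1. In both, all $w_i$ and all entries of $W_e$ equal one, and $W_F=0$.

### 4.1. Incompatible structures

Let $\mathcal S_A$ be spanned by $\operatorname{diag}(1,0)$, and let $\mathcal S_E$ be spanned by $D=\operatorname{diag}(0,1)$. The only feasible pair is $(A,E)=(0,D)$, with value $1$.

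However, $S_A^TD=0$, so $h(0)=0$, and $X=0$ is the unique minimizer of $L(\cdot,0,\mu)$. Hence $X^k=0$, $Y^k=0$ and $L=0$ for all $k\ge1$. Thus feasibility, the condition invoked in [1], cannot replace (A2).

### 4.2. Several solutions

Take scalars with $D=S_A=S_E=1$, and let $Y^*=(-1,1,-1)$. Since $\langle Y^*,h(X)\rangle=1-J-T$,

$$L=1+(|J|-J)+(|T|-T)+\langle Y-Y^*,h\rangle+\tfrac\mu2\|h\|^2 .$$

With $\mu_0=3$, the first step gives $X^1=(0,\frac13,0,\frac13)$ and $Y^1=Y^*$. From then on the multiplier stays fixed, and the minimizers are the points $(t,t,1-t,1-t)$ with $0\le t\le1$. Step 1 may therefore alternate between $t=0$ and $t=1$. Any claim of a single limit must use how the iterates are computed, as Theorem 2(ii) does.

## 5. Conclusions

Under (A1) and (A2), one Lipschitz estimate proves that exact ALM converges to the solution set of Structured Robust PCA, with error $\mathcal O(1/\mu_k)$ in value. For convex objectives, $\lceil\mu_k^2\rceil$ sweeps per step also give a single limit. We have not determined whether a single limit exists when the solution is not unique and every warm-started inner loop is run to its limit. The proof in [1] does not settle this either.

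## A. Proof of Theorem 1

Fix $k\ge0$, and write $X=X^{k+1}$ and $r=\|h(X)\|$.

Apply Lemma 1 with $Z=h(X)+Y^k/\mu_k=Y^{k+1}/\mu_k$. In the second line of (3), passing to $X'$ removes the term $\frac{\mu_k}2\|Z\|^2$ and raises $f$ by at most $C\|Z\|$. Since $X$ is a minimizer, $\frac{\mu_k}2\|Z\|^2\le C\|Z\|$. This holds for every $k$, and $Y^0=0$, so

$$\|Y^{k+1}\|\le2C,\qquad r=\frac{\|Y^{k+1}-Y^k\|}{\mu_k}\le\frac{4C}{\mu_k}.$$

Apply Lemma 1 again, with $Z=h(X)$. Now $X'$ is feasible, so $f^*\le f(X)+Cr$. On the other hand, comparing $X$ with a point of $\Omega$ gives

$$f(X)-2Cr\le L(X,Y^k,\mu_k)\le f^*.$$

Hence $|f(X)-f^*|\le2Cr$, and

$$|L(X,Y^{k+1},\mu_{k+1})-f^*|\le4Cr+\tfrac{\mu_{k+1}}2r^2\le\frac{8C^2\rho(\rho+2)}{\mu_{k+1}}.$$

Finally, $h(X^k)\to0$ and $f(X^k)\to f^*$. By (2) the sequence is bounded, and by continuity all its accumulation points lie in $\Omega$. Thus $\operatorname{dist}(X^k,\Omega)\to0$. ∎

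## B. Proof of Proposition 1

The new equation $h=0$ expresses the constraints of Problem 1, and (2) holds as before. Fix $X^*\in\Omega$ and write $h(X)=M(X-X^*)$ with $M$ linear. All residuals and multipliers lie in the range of $M$.

By (3), the inequality $L(X^{k+1},Y^k,\mu_k)\le f^*$ reads

$$2\mu_kf(X^{k+1})+\|Y^{k+1}\|^2\le2\mu_kf^*+\|Y^k\|^2 .$$

Since $f\ge0$, induction bounds the left side by $2f^*(\mu_0+\dots+\mu_k)=\mathcal O(\mu_k)$. So $f(X^{k+1})$, $Y^{k+1}/\mu_k$ and $h(X^{k+1})$ are bounded. By (2), so is $X^{k+1}$.

Appendix A uses Lemma 1 only at $X=X^{k+1}$, with $Z=Y^{k+1}/\mu_k$ or $Z=h(X)$. For these pairs take $X'=X-M^+Z$, where $M^+$ is the pseudoinverse. Then $h(X')=h(X)-Z$, and all the points $X$ and $X'$ lie in one ball, on which $f$ is Lipschitz. This supplies $C$, and Appendix A applies unchanged. ∎

## C. Proof of Theorem 2

**One sweep.** Fix $Y$ and $\mu$, and write $L(X)=L(X,Y,\mu)$. Define the linear maps

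$$PX=(J,-S_A^TA,T),\qquad QX=(A,S_A^TE,E),$$

so that $h(X)=PX-QX+h(0)$. If a sweep takes $X$ to $X'$, we claim that for every $U$,

$$\tfrac2\mu\big(L(X')-L(U)\big)\le\|Q(X-U)\|^2-\|Q(X'-U)\|^2. \tag{4}$$

The $J$ step uses the old $a$, and the $a$ and $T$ steps use the old $e$. The nonsmooth terms of $L$ depend on $J$ and $T$ separately. The four optimality conditions therefore show that

$$G=\mu\big(A-A',\ \ S_A^TS_AS_A^T(E'-E),\ \ E-E',\ \ 0\big)$$

is a subgradient of $L$ at $X'$. It is also a subgradient there of $L-\frac\mu2\|h(\cdot)-h(X')\|^2$, which is convex because it equals $f$ plus an affine function.

Put $d=Q(X-X')$, $p=P(X'-U)$ and $q=Q(X'-U)$. Then $\langle G,X'-U\rangle=\mu\langle d,p\rangle$ and $h(X')-h(U)=p-q$. The subgradient inequality gives

$$\tfrac2\mu\big(L(X')-L(U)\big)\le2\langle d,p\rangle-\|p-q\|^2=\|q+d\|^2-\|q\|^2-\|p-q-d\|^2,$$

which implies (4).

**Part (i).** Let $X_n$ be the successive sweep iterates. The values $L(X_n)$ do not increase, so $X_n$ is bounded. Summing (4) with $U$ a minimizer shows that $L(X_n)\to\min L$. Hence every accumulation point is a minimizer.

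Now take $U$ to be an accumulation point. By (4), $\|Q(X_n-U)\|$ is nonincreasing, so it tends to zero. All accumulation points thus have the same $(a,e)$. They coincide because $L$ is strictly convex in $(J,T)$.

**Part (ii).** A finite convex function with a finite minimum under affine equality constraints has a Lagrange multiplier [11, Corollary 28.2.2]. That is, some $Y^*$ satisfies $f(X)+\langle Y^*,h(X)\rangle\ge f^*$ for all $X$. Fix $Y^*$, take any $U\in\Omega$, and set

$$y_k=\|Y^k-Y^*\|^2,\qquad v_k=\|Q(X^k-U)\|^2,\qquad c_k=\mu_k^2/\lceil\mu_k^2\rceil .$$

Then

$$y_{k+1}-y_k\ \le\ 2\mu_k\big(L(X^{k+1},Y^k,\mu_k)-f^*\big)\ \le\ c_k(v_k-v_{k+1}). \tag{5}$$

For the first inequality, expand $y_{k+1}$ using step 2 and apply the property of $Y^*$. For the second, sum (4) over the $\lceil\mu_k^2\rceil$ sweeps, along which $L$ does not increase.

Since $1\le1/c_k\le1+\mu_k^{-2}$, it follows that

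$$y_{k+1}+v_{k+1}\le(1+\mu_k^{-2})(y_k+v_k).$$

Thus $(y_k+v_k)/\prod_{j<k}(1+\mu_j^{-2})$ is nonincreasing. The product converges, so $y_k+v_k$ converges.

In particular $Y^k$ is bounded, and so $h(X^{k+1})=\mathcal O(1/\mu_k)$. By (5), $L(X^{k+1},Y^k,\mu_k)-f^*=\mathcal O(1/\mu_k)$. The first line of (3) gives the same estimate for $f(X^k)-f^*$ and for $L(X^k,Y^k,\mu_k)-f^*$. By (2), $X^k$ is bounded, and its accumulation points lie in $\Omega$.

Let $U$ and $V$ be two accumulation points. Subtracting their convergent sequences $y_k+v_k$ shows that

$$\|Q(X^k-U)\|^2-\|Q(X^k-V)\|^2$$

converges. Along the two subsequences its limits are $-\|Q(U-V)\|^2$ and $\|Q(U-V)\|^2$. Hence $QU=QV$, so $U$ and $V$ have the same $(a,e)$. Since $J=A$ and $T=E$ on $\Omega$, we conclude that $U=V$. ∎
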